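\documentclass[aps,pra,twocolumn,amsfonts,amsmath]{revtex4}
\usepackage{amssymb,bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Estimation of nearly sparse many-body Hamiltonians when the sparsity basis is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressed Hamiltonian estimation assumes sparsity in a known basis. We determine how far this assumption can be relaxed for an $n$-qubit Hamiltonian of bounded norm, probed by ideal product preparations, free evolution and single-qubit measurements. Suppose that the terms act on at most $k$ qubits and that the Pauli axes of each qubit are known to within an angle $\theta\le\pi/4$. If all experiments are chosen in advance, then $e^{\Theta(k\theta^2)}$ shots are necessary and sufficient, up to polynomial factors. The lower bound holds for a single term. Feedback between shots removes the exponential cost. With shots and classical time polynomial in $n$, $s$ and $1/\epsilon$, we obtain for every bounded Hamiltonian a matrix product operator whose normalized Frobenius error is within $\epsilon$ of the best $s$-term error in \emph{any} orthonormal basis of product operators. No ancillas, entangling gates, control pulses or mid-circuit measurements are used. If classical time is not counted, one round of feedback is enough.
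\end{abstract}
\maketitle

\section{Introduction}

A many-body Hamiltonian can be estimated efficiently only if it has a short description. The most common one is a short list of Pauli strings. Such a list depends on a choice of axes for every qubit, and a slight rotation of the axes can spread one many-body term over exponentially many strings.

Shabani, Mohseni, Lloyd, Kosut and Rabitz \cite{Shabani} applied compressed sensing to Hamiltonians that are nearly $s$-sparse in a known basis. Their protocol uses random local preparations and measurements, all chosen in advance, followed by $l_1$ minimization. They left open whether a closed loop could learn the sparsity basis during the experiment. They also noted that their post-processing does not scale, and suggested combining it with the density-matrix renormalization group (DMRG).

For the Pauli basis, the problem is now well understood \cite{Ma,Zhao,ADE,Abbas}. In particular, Zhou and Gong \cite{ZhouGong} estimate every Pauli coefficient of a bounded Hamiltonian in polynomial time, with product inputs, product measurements and no control. These results take the local axes as given. Tensor networks have also been used to fit a prescribed model to dynamical data \cite{Wilde}.

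The closest work on unknown bases concerns states. Lee, Jiang and Sharma \cite{LJS} learn an $s$-sparse state in an unknown product basis from polynomially many single-qubit measurements. For arbitrary local bases their classical time is polynomial only when $s$ is constant. They also point out that blindly chosen Pauli measurements miss the phase of a GHZ state, and our lower bound rests on a related effect. Bakshi \emph{et al.} \cite{Bakshi}, extending Ref.~\cite{Cramer}, find in polynomial time a matrix product state (MPS) that approximates an arbitrary state about as well as any product state does. This learner has been applied to superpositions in Ref.~\cite{Extent}. It requires entangling measurements.

In this work we show how much the basis must be known when only local operations are available. Without feedback the cost is exponential in $k\theta^2$, for $k$-body terms and axes uncertain by $\theta$. With feedback nothing needs to be known: a polynomial-time protocol competes with the best $s$-term approximation in every product basis at once. Its classical part is a DMRG sweep. For product bases, this answers both questions of Ref.~\cite{Shabani}, with a matrix product operator (MPO) as the output. The running times are polynomials of high degree, and we assume ideal preparations and measurements.

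\section{Dynamics in operator space}

Let $H$ be a traceless Hamiltonian on $n$ qubits, with $d=2^n$ and $\|H\|_{spec}\le1$. Any other known bound on the norm is handled by rescaling time. We regard operators as vectors, with
\begin{equation}
\langle A|B\rangle=\tr(A^\dagger B)/d,\qquad \|A\|=\langle A|A\rangle^{1/2}.
\end{equation}
If $H=\sum_\alpha h_\alpha\Gamma_\alpha$ in an orthonormal basis, then $\|H\|=\|h\|_{l_2}$, the norm used in Ref.~\cite{Shabani}. We write $h(s)$ for $h$ with all but its $s$ largest entries in modulus set to zero. Operator space is a chain of $n$ four-dimensional \emph{sites}, and an MPS on this chain is an MPO. A \emph{product basis} is any orthonormal basis whose elements are tensor products of single-qubit operators.

A \emph{shot} prepares a product state, applies $U=e^{-itH}$, and measures every qubit in a basis fixed before the shot. A protocol is \emph{open loop} if all its shots are chosen, possibly at random, before any outcome is seen. It is \emph{closed loop} if they may depend on the outcomes of earlier shots. Classical time means the number of arithmetic operations.

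Suppose the input $\phi$ is drawn uniformly from a product basis of states. The probability of input $\phi$ and outcome $\chi$ is
\begin{equation}
|\langle\chi|U|\phi\rangle|^2/d=|\langle y|U\rangle|^2,\qquad y=\sqrt d\,|\chi\rangle\langle\phi|.
\label{born}
\end{equation}
Such a shot is therefore a site-by-site measurement of the unit vector $|U\rangle=|I\rangle-it|H\rangle+\mathcal O(t^2)$.

For unit product vectors $\pi=\bigotimes_j\pi_j$ and $\pi'=\bigotimes_j\pi_j'$, with unit factors, put
\begin{equation}
\dist(\pi,\pi')=\sum_j\bigl(1-|\langle\pi_j|\pi_j'\rangle|^2\bigr).
\end{equation}
An \emph{anchor} is a product $p=\bigotimes_jp_j$ of single-qubit unitaries. It gives site $j$ the orthonormal basis $p_j\sigma_\mu$, where $\mu=0,1,2,3$ and $\sigma_0=I$. We call the three vectors with $\mu\ne0$ \emph{excitations}. Let $\mathcal N_p$ count the excitations, and let $T_p^w$ be the projector onto $\mathcal N_p\le w$. A \emph{$(p,w)$-vector} is an MPS $u$ with $\|u\|\le1$ and $T_p^wu=u$.

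\section{Hamiltonian estimation around moving anchors}

A product vector at distance $D$ from an anchor has about $D$ excitations. We will locate the large terms of $H$ to within $D=\mathcal O(\log n)$, for polynomial $s$ and $1/\epsilon$. The corresponding space of excitations still has dimension $n^{\mathcal O(\log n)}$. Our first step shows that local shots can probe it at a cost that does not depend on this dimension.

\medskip\noindent\textbf{Proposition 1.} \textit{Let $u,v$ be $(p,w)$-vectors on the first $\ell$ sites. The number $\langle u|\tr_{>\ell}(|H\rangle\langle H|)|v\rangle$, and for $\ell=n$ the number $\langle u|H\rangle$, can be estimated to accuracy $\xi$ with failure probability $\delta$ from $\poly(2^w,1/\xi,\log(1/\delta))$ shots. The classical time is polynomial in this number, $n$, and the bond dimensions. The shots do not depend on $u$ or $v$. If $p$ is a Pauli string, they use only Pauli eigenstates and Pauli measurements and do not depend on $p$.}\medskip

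The proof is in appendices C and D. It remains to find the anchors. As in Ref.~\cite{Bakshi}, we grow a short list of well-separated product vectors one site at a time. Extending and thinning the list increases its distance from the terms it is meant to track. The polynomial optimization used for the corresponding step in Ref.~\cite{Bakshi} takes time $n^{\poly(1/\epsilon)}$.

We replace that optimization by prediction. A DMRG sweep around an old anchor gives a subspace of polynomial dimension that overlaps every large term nearby. We simulate a site-by-site measurement of the uniform mixture on this subspace, and record the conditional state of each site just before it is measured. With inverse-polynomial probability, the record lies at logarithmic distance from the large term, with a bound that does not depend on the distance of the old anchor. Errors therefore do not accumulate along the chain. Applying this search repeatedly to the residual $H-\hat H$ gives the following statement, proved in appendix E.

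\medskip\noindent\textbf{Proposition 2.} \textit{Let $\mathcal A$ be either the set of all anchors or the set of Pauli strings, and let $0<\eta<1$ and $\Delta\ge0$. With $\poly(n,1/\eta,e^\Delta,\log(1/\delta))$ shots and classical time, one can find an MPO $\hat H$ of bond dimension $\mathcal O(n^3/\eta^4)$ such that, with probability at least $1-\delta$,}
\begin{equation}
|\langle\Gamma|H-\hat H\rangle|\le\eta,\qquad \operatorname{Re}\langle\hat H|H-\hat H\rangle\ge-\eta
\label{core}
\end{equation}
\textit{for every unit product vector $\Gamma$ within distance $\Delta$ of $\mathcal A$. If $\mathcal A$ is the set of Pauli strings, the protocol is open loop.}\medskip

Let $K=\sum_ic_i\Gamma_i$ be any combination of such vectors, and write $R=H-\hat H=(H-K)+K-\hat H$. Taking the inner product with $R$ gives $\|R\|^2\le\|R\|\,\|H-K\|+\eta(1+\sum_i|c_i|)$. Hence
\begin{equation}
\|H-\hat H\|\le\|H-K\|+\Bigl[\eta\Bigl(1+\sum_i|c_i|\Bigr)\Bigr]^{1/2}.
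\label{oracle}
\end{equation}
Replacing $\hat H$ by its Hermitian part does not increase the error.

\section{Algorithm efficiency and its limit}

Call a basis \emph{$\theta$-tilted} if its elements are $\bigotimes_jV_j\sigma_{\alpha_j}V_j^\dagger$, where each unknown $V_j$ rotates the Bloch sphere by an angle at most $\theta$. An element is $k$-body if at most $k$ of the $\alpha_j$ are nonzero. In the following, $0<\epsilon,\delta<1$, and $H$ is traceless with $\|H\|_{spec}\le1$.

\medskip\noindent\textbf{Theorem 1 (open loop).} \textit{Let $0\le\theta\le\pi/4$ and $1\le k\le n$.}

\textit{(a) Suppose that an open-loop protocol with $N$ shots achieves $\|H-\hat H\|<1$ with probability at least $2/3$ whenever $\pm H$ is a single $k$-body element of a $\theta$-tilted basis. Then}
\begin{equation}
N\ge\tfrac13\,e^{k\theta^2/120}.
\label{lower}
\end{equation}
\textit{This holds for all evolution times, separable inputs and separable measurements.}

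\textit{(b) There is an open-loop protocol with $e^{\mathcal O(k\theta^2)}\poly(n,s,1/\epsilon,\log(1/\delta))$ shots and classical time that has the following guarantee for every $H$. With probability at least $1-\delta$, its output satisfies $\|H-\hat H\|\le\|H-K\|+\epsilon$ for every combination $K$ of $s$ $k$-body elements of a $\theta$-tilted basis.}\medskip

Thus open-loop estimation of this class has cost polynomial in $n$, $s$ and $1/\epsilon$ exactly when $k\theta^2=\mathcal O(\log n)$. Separable measurements include those in which the basis for one qubit depends on the outcomes of other qubits in the same shot, so this kind of adaptivity does not help. Adaptivity between shots does.

\medskip\noindent\textbf{Theorem 2 (closed loop).} \textit{There is a closed-loop protocol with $\poly(n,s,1/\epsilon,\log(1/\delta))$ shots and classical time that, for every $H$, returns an MPO $\hat H$ satisfying}
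\begin{equation}
\|H-\hat H\|\le\inf_{\text{product bases}}\|h-h(s)\|_{l_2}+\epsilon
\label{main}
\end{equation}
\textit{with probability at least $1-\delta$. On the same event, $\|H-\hat H\|\le\|H-K\|+\epsilon$ for every $K=\sum_ic_iA_i$, with any number of terms, in which the $A_i$ are product operators with $\|A_i\|_{spec}\le1$ and $\sum_i|c_i|\le\sqrt s$.}\medskip

\noindent\textbf{Theorem 3 (one round of feedback).} \textit{The guarantee (\ref{main}) can be achieved with two batches of $\poly(n,s,1/\epsilon,\log(1/\delta))$ shots, each chosen before any of its outcomes is seen, if the classical time between the batches is unrestricted.}\medskip

Since $\|h-h(2s)\|_{l_2}\le\|h-h(s)\|_{l_1}/\sqrt s$, Theorem 2 with $2s$ terms gives an error bound of the form stated in Ref.~\cite{Shabani}, now in the best product basis. Theorem 1(a) is proved in appendix B and Theorem 3 in appendix F. The other statements follow from Eq.~(\ref{oracle}) with $\eta=\epsilon^2/(8\sqrt s)$. Its last term is then at most $\epsilon/2$ whenever $\sum_i|c_i|\le\sqrt s$.

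\emph{Proof of Theorem 1(b).} Take $\mathcal A$ to be the Pauli strings and $\Delta=k\sin^2\theta$. Every $k$-body element of a $\theta$-tilted basis is within distance $\Delta$ of $\mathcal A$. For any $s$ such elements, the best $K$ is the orthogonal projection of $H$. Its coefficients have $l_1$ norm at most $\sqrt s\,\|H\|\le\sqrt s$. $\square$

\emph{Proof of Theorem 2.} Take $\mathcal A$ to be all anchors, $\gamma=\epsilon/(2\sqrt s)$ and $\Delta=2\log(1/\gamma)$. Call a unit product vector $\Gamma$ \emph{significant} if $|\langle\Gamma|H\rangle|\ge\gamma$. Let $p_j$ be a unitary polar factor of $\Gamma_j$. Then
\[
|\langle\Gamma|H\rangle|\le\tr|\Gamma|/d=\langle p|\Gamma\rangle .
\]
By Eq.~(\ref{g1}) below, every significant $\Gamma$ is therefore within distance $\Delta$ of an anchor. In any product basis, let $K$ consist of the significant terms among the $s$ largest. Then $\|H-K\|\le\|h-h(s)\|_{l_2}+\epsilon/2$, and the coefficients of $K$ have $l_1$ norm at most $\sqrt s$. This proves Eq.~(\ref{main}). For the second claim, every $2\times2$ contraction is the average of two unitaries, so each $A_i$ is a convex combination of anchors. $\square$

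\section{Physical Hamiltonians without a known basis}

\subsection{Misaligned strings}

The three- and four-body models studied in Ref.~\cite{Shabani} have constant $k$, so by Theorem 1(b) they need no feedback. The situation changes for parity operators and Jordan--Wigner strings, where $k$ can be of order $n$. An open loop then tolerates a misalignment of order $\sqrt{\log n/n}$ and no more.

If every axis of a $k$-body string is tilted by $\theta\le\pi/4$, its largest Pauli coefficient is $\cos^k\theta$. Once this is below $\epsilon$, the zero operator estimates every Pauli coefficient to accuracy $\epsilon$, although its $l_2$ error is one. Theorem 2 recovers the string.

\subsection{Collective interactions}

Let $S=\sum_j\bm b_j\cdot\bm\sigma_j$ for unknown vectors $\bm b_j$, and let $H$ be the traceless part of $\sum_mc_me^{i\omega_mS}$, assumed Hermitian and bounded as above. Each exponential is an anchor, and different exponentials need not be orthogonal. The second part of Theorem 2 estimates $H$ at a cost polynomial in $n$, $\sum_m|c_m|$ and $1/\epsilon$, whatever the directions, strengths and frequencies.

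\section{Outlook}

With local operations, the sparsity basis must be known to logarithmic distance in an open loop, while any product basis can be handled in a closed loop. The output is an MPO, and we do not claim to find the best basis itself. The related task of finding the closest product state to inverse-polynomial precision is NP-hard \cite{Bakshi}. The $l_2$ error in Eq.~(\ref{main}) cannot be replaced by the spectral norm: the traceless part of a projector $|x\rangle\langle x|$ is, up to an exponentially small error, one-sparse in a product basis, and finding $x$ takes exponential evolution time \cite{FG}.

Three questions remain. The constants in the exponents of Theorem 1 do not match. We do not know whether a constant number of feedback rounds is compatible with polynomial classical time. It would also be useful to know how much preparation and readout noise the closed loop tolerates.

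\appendix

\section{Norms and distances}

We write $\|\cdot\|_{spec}$, $\|\cdot\|_{fro}$ and $\|\cdot\|_{tr}$ for the unnormalized spectral, Frobenius and trace norms. Logarithms are natural unless marked. Since
\[
2\dist(\pi,\pi')=\sum_j\bigl\||\pi_j\rangle\langle\pi_j|-|\pi_j'\rangle\langle\pi_j'|\bigr\|_{fro}^2,
\]
the square root of $\dist$ obeys the triangle inequality. For unit product vectors $\pi,\pi'$ and anchors $p,q$,
\begin{align}
\dist(\pi,\pi')&\le-\log|\langle\pi|\pi'\rangle|^2,\label{g1}\\
\|(1-T_p^w)\pi\|^2&\le2^{-w}e^{\dist(\pi,p)},\label{g2}\\
\|T_p^wT_q^w\|_{spec}&\le4^we^{-\dist(p,q)/8}.\label{g3}
\end{align}
The first bound is $1-x\le-\log x$. The second is Markov's inequality, because $\langle\pi|2^{\mathcal N_p}|\pi\rangle=\prod_j(2-|\langle\pi_j|p_j\rangle|^2)\le e^{\dist(\pi,p)}$. The left side of the third is at most $4^w\|2^{-\mathcal N_p}2^{-\mathcal N_q}\|_{spec}$. Site $j$ contributes the factor $(1+|p_j\rangle\langle p_j|)(1+|q_j\rangle\langle q_j|)/4$. With $x=|\langle p_j|q_j\rangle|$, its norm is at most $(3+x)/4\le1-(1-x^2)/8$.

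For probability distributions, let $B(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. Then
\begin{equation}
1-B(P,Q)=\frac12\sum_y\frac{(P(y)-Q(y))^2}{(\sqrt{P(y)}+\sqrt{Q(y)})^2}.
\label{hell}
\end{equation}
If $P$ and $Q$ come from the same measurement of a state $\omega$ and a pure state $\pi$, monotonicity of the fidelity \cite{NC} gives
\begin{equation}
B(P,Q)\ge\langle\pi|\omega|\pi\rangle^{1/2}.
\label{fid}
\end{equation}

\section{The open-loop lower bound}

Draw $\bm n_1,\dots,\bm n_k$ independently and uniformly from the twelve vectors $\cos\theta\,\bm e_a\pm\sin\theta\,\bm e_b$, with $a\ne b$. Let $\Gamma=\bigotimes_{j\le k}\bm n_j\cdot\bm\sigma$ act on the first $k$ qubits, and let $H=\pm\Gamma$ with a uniform sign. We reveal $\Gamma$ after the shots have been chosen. An estimate with error below one then determines the sign.

\emph{One qubit.} Let $\psi$ and $y$ be qubit states with Bloch vectors $\bm r$ and $\bm m$. Put $x=|\langle y|\psi\rangle|^2$ and $x'=|\langle y|\bm n\cdot\bm\sigma|\psi\rangle|^2$. Then
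\[
x-x'=\bm r\cdot\bm m-(\bm n\cdot\bm r)(\bm n\cdot\bm m).
\]
Write $g=\sin^2\theta\cos^2\theta\le1/4$, $z_a=r_am_a$, $o_{ab}=r_am_b+r_bm_a$, $c=\sum_az_a$ and $v=\frac13\sum_az_a^2-c^2/9\ge0$. Averaging over the twelve vectors gives
\begin{align*}
\E(x-x')^2&=\frac{4c^2}9+(1-3g)v+\frac g3\sum_{a<b}o_{ab}^2\\
&\ge\frac g3\Bigl(\sum_az_a^2+\sum_{a<b}o_{ab}^2\Bigr)\ge\frac g6 .
\end{align*}
The last step uses $\sum_az_a^2+\frac12\sum_{a<b}o_{ab}^2=(1+c^2)/2$.

Since $x,x'\le1$, we have $\sqrt{xx'}\le(x+x')/2-(x-x')^2/8$. Also $\E(x+x')/2=\langle y|\chi|y\rangle\le1$ for a density matrix $\chi$ that does not depend on $y$. Hence
\begin{equation}
\E\sqrt{xx'}\le(1-\beta)\langle y|\chi|y\rangle,\qquad\beta=\frac g{48}\ge\frac{\theta^2}{120},
\label{onequbit}
\end{equation}
where we used $\sin2\theta\ge4\theta/\pi$.

\emph{One shot.} By convexity we may take the input $\psi$ to be a pure product state. By refining the measurement we may take its elements to be $w_y|y\rangle\langle y|$ with product vectors $y$. The output state is $\cos t\,\psi\mp i\sin t\,\Gamma\psi$. The total variation distance between the outcome distributions for the two signs is therefore at most
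\[
\sum_yw_y|\langle y|\psi\rangle|\,|\langle y|\Gamma|\psi\rangle| .
\]
Each summand factorizes over the qubits. By Eq.~(\ref{onequbit}), and with $\chi_j=|\psi_j\rangle\langle\psi_j|$ for $j>k$, the expectation over $\Gamma$ is at most
\[
(1-\beta)^k\sum_yw_y\langle y|{\textstyle\bigotimes_j}\chi_j|y\rangle=(1-\beta)^k.
\]

\emph{All shots.} Condition on the random choices of the protocol, which are independent of $H$. Given $H$, the shots are independent, so the total variation distance of the whole record is at most the sum of the single-shot distances. The sign is thus guessed correctly with probability at most $\frac12+\frac12Ne^{-\beta k}$. Equation~(\ref{lower}) follows. $\square$

\section{Estimators with dimension-free variance}

We use two kinds of shot. In both, qubit $j$ is prepared independently in the eigenstate of $\sigma_{a_j}$ with eigenvalue $r_j$, where $a_j\in\{1,2,3\}$ and $r_j=\pm1$ are uniform. Both estimators are variants of classical shadows \cite{HKP}.

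\subsection{Echo shots}

Measure $p_j\sigma_{b_j}p_j^\dagger$ on qubit $j$. Here $b_j=a_j$ with probability $9/10$, and otherwise $b_j$ is uniform among the other two axes. Sites beyond the length $\ell$ of the anchor use $p_j=I$ and are ignored. For a Pauli anchor, the measured bases do not depend on $p$. Let $\rho=|U\rangle\langle U|$ and $\rho_\ell=\tr_{>\ell}\rho$.

\medskip\noindent\textbf{Lemma 1.} \textit{There is an absolute constant $\lambda>0$ with the following property. An echo shot yields a matrix $X=\bigotimes_{j\le\ell}X_j$ with $\E X=\rho_\ell$ and $\E|\langle u|X|v\rangle|^2\le\lambda^{-4w}$ for all $(p,w)$-vectors $u,v$.}\medskip

\emph{Proof.} By Eq.~(\ref{born}), the shot measures each site with a fixed POVM. This POVM is informationally complete, since its nine settings are those of two-qubit Pauli tomography.

First consider one site in an arbitrary state $J$, written in the basis $p\sigma_\mu$, and put $z=1-J_{00}$. A \emph{flip} is the event that $b=a$ and the outcome differs from $r$. Given $b=a$, its projector spans the two excitations with $\mu\ne a$. A flip therefore has probability $3z/5$. Following the idea of Ref.~\cite{FO}, set $X_{00}=-2/3$ after a flip and $X_{00}=1$ otherwise. Then
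\[
\E X_{00}=J_{00},\qquad\E X_{00}^2=1-z/3.
\]
For the other fifteen entries, fix any unbiased estimators. They are bounded by an absolute constant $C_0$. Put $C_1=2+4C_0$, $\lambda=1/(2C_1)$ and $Y=\lambda^{\mathcal N_p}X\lambda^{\mathcal N_p}$. We claim that for every matrix $O$,
\begin{equation}
\E|\tr(O^\dagger Y)|^2\le\|O\|_{fro}^2.
\label{bessel}
\end{equation}

Let $o$ be the Frobenius norm of $O$ without its $00$ entry, and write $\tr(O^\dagger Y)=\bar O_{00}X_{00}+\lambda Z$. Then $|Z|\le4C_0o$. The entries of $J$ other than $J_{00}$ have squared norm at most $1-J_{00}^2\le2z$, so $|\E Z|\le\sqrt{2z}\,o$. It follows that
\[
|\E X_{00}Z|\le|\E Z|+\tfrac53\cdot\tfrac35z\cdot4C_0o\le C_1\sqrt z\,o .
\]
The left side of Eq.~(\ref{bessel}) is therefore at most
\[
(1-z/3)|O_{00}|^2+\sqrt z\,|O_{00}|\,o+o^2/4\le|O_{00}|^2+o^2.
\]

We now extend Eq.~(\ref{bessel}) to any number of sites in any joint state, with $Y=\bigotimes_jY_j$. This is the multiplicativity argument for measure-and-prepare maps \cite{King}. Write $O=\sum_iO_i\otimes F_i$, where the $O_i$ act on the first site and the $F_i$ are orthonormal. Conditioned on the first outcome, the other sites are in some state. By induction, the conditional second moment is at most $\sum_i|\tr(O_i^\dagger Y_1)|^2$. By the one-site case, its mean is at most $\sum_i\|O_i\|_{fro}^2=\|O\|_{fro}^2$.

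Finally, take $O=\lambda^{-\mathcal N_p}|u\rangle\langle v|\lambda^{-\mathcal N_p}$, whose Frobenius norm is at most $\lambda^{-2w}$. $\square$

\subsection{Response shots}

These shots fix the phase of a term whose anchor is far from the identity. Let $p$ be an anchor on all $n$ sites. Choose $A_j\in\{I,\sigma_{a_j}\}$ by a fair coin, and let $\nu_j\in\{1,r_j\}$ be its eigenvalue on the input. Measure the unitary $M_j=A_jp_j^\dagger$ in its eigenbasis, obtaining an eigenvalue $m_j$.

For a Pauli anchor we use the following version, whose physical settings do not depend on $p$. Measure $\sigma_{b_j}$, with $b_j\ne a_j$ uniform. Take the unique $A_j\in\{I,\sigma_{a_j}\}$ for which $M_j$ is proportional to $I$ or $\sigma_{b_j}$. If $p_j$ anticommutes with $\sigma_{a_j}$, this choice is again a fair coin. If they commute, then $A_jp_j^\dagger A_j$ does not depend on $A_j$. Thus $\E[A_jp_j^\dagger A_j\mid a_j]$ is the same in both versions, and this is all that the proof uses.

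For $u=\sum_\mu u_\mu\,p\sigma_\mu$, where $\mu$ now runs over Pauli strings, define
\[
f=\sum_\mu\bar u_\mu\prod_{j:\mu_j\ne0}3r_j\mathbf 1[a_j=\mu_j],\qquad W=f\prod_j\nu_jm_j .
\]

\noindent\textbf{Lemma 2.} \textit{For every $(p,w)$-vector $u$, we have $\E|W|^2\le3^w$ and}
\begin{align}
&\bigl|\E W-\langle u|I\rangle+it\langle u|H\rangle\bigr|\notag\\
&\qquad\le3^wt\,e^{-\dist(p,I)/3}+2\cdot3^{w/2}t^2 .
\label{response}
\end{align}

\emph{Proof.} We have $|W|=|f|$. The summands of $f$ are orthogonal, so $\E|f|^2\le3^w$. Put $A=\bigotimes_jA_j$ and $M=\bigotimes_jM_j$. Averaging over the signs $r_j$ gives
\[
\E W=\sum_\mu\bar u_\mu\,\E_\mu\tr(MU\sigma_\mu AU^\dagger)/d,
\]
where $\E_\mu$ conditions on $a_j=\mu_j$ wherever $\mu_j\ne0$. Under this condition $A$ commutes with $\sigma_\mu$. Also $AM=p^\dagger$. The value at $t=0$ is therefore $\langle u|I\rangle$, and the derivative there is
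\[
-i\langle u|H\rangle+i\tr(CH)/d,\quad C=\sum_\mu\bar u_\mu\E_\mu[Ap^\dagger A]\,\sigma_\mu .
\]
For each input, the second derivative of $\langle U^\dagger MU\rangle$ has modulus at most $4$. The Taylor remainder is thus at most $2t^2\E|f|$.

It remains to bound $\|C\|$. At one site write $p^\dagger=cI+i\bm g\cdot\bm\sigma$ up to a phase, with $c$ and $\bm g$ real. Then $g^2=|\bm g|^2=1-|\langle p|I\rangle|^2$. The site factors of $C$ are
\[
C_0=cI+\tfrac i3\bm g\cdot\bm\sigma,\qquad C_a=c\sigma_a+ig_aI .
\]
For complex $x$ and $\bm y$, direct expansion gives
\begin{align*}
\Bigl\|xC_0+\tfrac13\sum_ay_aC_a\Bigr\|^2&\le\bigl(1-\tfrac89g^2\bigr)|x|^2+\tfrac49g|x||\bm y|+\tfrac19|\bm y|^2\\
&\le\bigl(1-\tfrac23g^2\bigr)(|x|^2+|\bm y|^2).
\end{align*}
The operator $C$ is the image, under the tensor product of these linear maps, of the vector with entries $3^{|\mu|}\bar u_\mu$. Here $|\mu|\le w$ is the weight of $\mu$. Hence $\|C\|\le3^we^{-\dist(p,I)/3}$, and $|\tr(CH)|/d\le\|C\|$. $\square$

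\section{Analysis of the short-time expansion}

We prove Proposition 1, for $\xi<1$. Put $t=\xi/8$, $\zeta=\xi t^2/8$ and $P_\perp=1-|I\rangle\langle I|$. Since $\|U-I+itH\|\le t^2/2$ and $\langle I|H\rangle=0$,
\begin{align*}
\bigl\|t^{-2}P_\perp\rho P_\perp-|H\rangle\langle H|\bigr\|_{tr}&\le2t,\\
\bigl\|it^{-1}P_\perp\rho|I\rangle-|H\rangle\bigr\|&\le t .
\end{align*}
Let $I_\ell$ be the identity on the first $\ell$ qubits, and let $u',v'$ be $u,v$ extended by identities to all $n$ sites. Then
\begin{align}
&\langle u|\tr_{>\ell}(P_\perp\rho P_\perp)|v\rangle=\langle u|\rho_\ell|v\rangle-\langle u|I_\ell\rangle\langle I|\rho|v'\rangle\notag\\
&\qquad-\langle u'|\rho|I\rangle\langle I_\ell|v\rangle+\langle u|I_\ell\rangle\langle I_\ell|v\rangle\langle I|\rho|I\rangle .
\label{four}
\end{align}
For $\ell=n$ we also have $\langle u|P_\perp\rho|I\rangle=\langle u|\rho|I\rangle-\langle u|I\rangle\langle I|\rho|I\rangle$. It suffices to know every term to accuracy $\zeta$. Lemma 1 provides $\langle u|\rho_\ell|v\rangle$. For the other terms, put $D=8\log(4^w/\zeta)$ and distinguish two cases.

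Suppose $\dist(p,I_\ell)\le D$, and let $p'$ be $p$ extended by identities. By Eq.~(\ref{g2}), $|I\rangle$ is within $\zeta/4$ of $T_{p'}^{w'}|I\rangle$ for some $w'\ge w$ with $w'=\mathcal O(D)$. The latter is an MPS of bond dimension at most $w'+1$. Lemma 1 with anchor $p'$ and cutoff $w'$ then provides all remaining terms.

Suppose $\dist(p,I_\ell)>D$. By Eq.~(\ref{g3}), $|\langle u|I_\ell\rangle|$ and $|\langle v|I_\ell\rangle|$ are at most $\zeta$, so the last three terms of Eq.~(\ref{four}) can be dropped. To estimate $\langle u|H\rangle$, use response shots at time $t'=3^{-w/2}\xi/8$. By Eq.~(\ref{response}), $i(\E W-\langle u|I\rangle)/t'$ is within $\zeta+\xi/4$ of this number.

All variances and inverse accuracies are $\poly(2^w,1/\xi)$. Medians of means give the stated failure probability. Each sample is evaluated by contracting MPSs with a product. $\square$

\section{Sweeps, prediction and greedy reconstruction}

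We prove Proposition 2. Every estimate uses fresh shots. We assume that it meets the requested accuracy, and we abort if a dimension, list or iteration count exceeds the bound proved below. The number of estimates is then bounded by a polynomial known in advance, and a union bound accounts for their failures.

Fix a vector $R$ with $\|R\|\le1$, and put $\varrho_j=\tr_{>j}|R\rangle\langle R|$. For now assume that the estimates of Proposition 1 are available with $R$ in place of $H$. Call a unit product vector $\pi$ on the first $\ell$ sites \emph{heavy} if $\langle\pi|\varrho_\ell|\pi\rangle\ge\eta^2$. Every prefix of a heavy vector is heavy. Set
\[
\kappa=\frac{\eta^2}{96n^3},\qquad w(D)=\Bigl\lceil\log_2\frac{16n^2e^D}{\eta^2}\Bigr\rceil .
\]

\subsection{The sweep}

The next lemma is the sweep of Refs.~\cite{White,Cramer,Bakshi}, with the number of excitations conserved.

\medskip\noindent\textbf{Lemma 3.} \textit{Given an anchor $p$ on $\ell$ sites and a radius $D$, one can find, at cost $\poly(n,1/\eta,e^D,\log(1/\delta))$, a subspace $V$ of dimension at most $1/\kappa$ with an orthonormal basis of $(p,w(D))$-vectors. Every heavy $\pi$ with $\dist(\pi,p)\le D$ satisfies $\|\Pi_V\pi\|\ge\eta/2$, and if such a $\pi$ exists then $\|\Pi_VR\|\ge\eta/2$. Here $\Pi_V$ is the projector onto $V$.}\medskip

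\emph{Proof.} Put $w=w(D)$ and $V_0=\mathbb C$. At step $j$, split $V_{j-1}\otimes\mathbb C^4$ into sectors with $m=0,\dots,w+1$ excitations. Discard sector $w+1$. In each other sector, estimate the entries of $\varrho_j$ to accuracy $\kappa^2/4$. The sector has dimension at most $4/\kappa$, so this gives a Hermitian estimate with spectral error at most $\kappa$. Let $V_j$ be spanned by the eigenvectors with estimated eigenvalue at least $2\kappa$.

Each of these orthonormal vectors has true weight at least $\kappa$, so $\dim V_j\le1/\kappa$. The successive isometries present the basis of $V=V_\ell$ as MPSs of bond dimension at most $1/\kappa$.

Let $F_{j,m}$ project onto the part of sector $m$ discarded at step $j$. Then $1-\Pi_V=\sum_{j,m}F_{j,m}$. For $m\le w$ we have $\|F_{j,m}\varrho_jF_{j,m}\|_{spec}\le3\kappa$. Viewing $\langle\pi|F_{j,m}|R\rangle$ as a vector on the remaining sites, we obtain
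\[
\|\langle\pi|F_{j,m}|R\rangle\|\le\sqrt{3\kappa}\,\|F_{j,m}\pi_{\le j}\| .
\]
At most $2n$ sectors are nonempty, so these terms sum over $m$ to at most $\sqrt{6n\kappa}=\eta/(4n)$. By Eq.~(\ref{g2}), sector $w+1$ contributes at most $(2^{-w}e^D)^{1/2}\le\eta/(4n)$. Summing over $j$ gives $\|\langle\pi|(1-\Pi_V)|R\rangle\|\le\eta/2$. Hence
\[
\eta/2\le\|\langle\pi|\Pi_V|R\rangle\|\le\|\Pi_V\pi\|\,\|\Pi_VR\| ,
\]
and both factors are at most one. $\square$

\subsection{A new anchor by prediction}

The bound on $\dim V$ does not depend on $D$. This allows the radius to be reset. The next proof adapts a standard Hellinger bound for sequential prediction \cite{HM}.

\medskip\noindent\textbf{Lemma 4.} \textit{Put $F=\kappa\eta^2/4$ and $D_0=80\log(4/F)+2\Delta$. Given the subspace $V$ of Lemma 3, a classical polynomial-time procedure draws $q\in\mathcal A$ with the following property. If a unit product vector $\pi$ is within distance $\Delta$ of $\mathcal A$ and $\|\Pi_V\pi\|\ge\eta/2$, then $\dist(q,\pi)\le D_0$ with probability at least $F/4$.}\medskip

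\emph{Proof.} The state $\omega=\Pi_V/\dim V$ has $\langle\pi|\omega|\pi\rangle\ge F$. Simulate measuring its sites in order, each in a uniformly chosen one of five mutually unbiased bases of $\mathbb C^4$ \cite{WF}. Let $\omega_j$ be the state of site $j$ conditioned on the earlier outcomes. It is computed by MPS contraction. Choose the allowed factor $q_j$ that maximizes $\langle q_j|\omega_j|q_j\rangle$. For general anchors, write $q_j=x_0I+i\bm x\cdot\bm\sigma$ with a real unit vector $(x_0,\bm x)$; this is then a $4\times4$ eigenvalue problem.

Let $P$ and $Q$ be the distributions of the outcome sequence $y$ for $\omega$ and for $\pi$. Let $P_j,Q_j$ be their conditional distributions at site $j$, and put $e_j=\|\omega_j-|\pi_j\rangle\langle\pi_j|\|_{fro}^2$. For a complete set of mutually unbiased bases, $\sum(P_j-Q_j)^2=e_j/25$, and every probability is at most $1/5$. Equation~(\ref{hell}) gives $B(P_j,Q_j)\le e^{-e_j/40}$.

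Put $S(y)=\sum_je_j$. Since $e_j$ depends only on the earlier outcomes, summing out the last outcome first gives
\[
\sum_y\sqrt{P(y)Q(y)}\,e^{S(y)/40}\le1 .
\]
Sequences with $S>20\log(4/F)$ thus contribute at most $\sqrt F/2$ to $B(P,Q)$. By Eq.~(\ref{fid}), the other sequences contribute at least $\sqrt F/2$. By Cauchy--Schwarz, their $P$-probability is at least $F/4$.

Among allowed factors, $|q_j\rangle\langle q_j|$ is nearest to $\omega_j$ in Frobenius norm. Comparing $q$ with an anchor within distance $\Delta$ of $\pi$ gives
\[
\sqrt{2\dist(q,\pi)}\le2\sqrt S+\sqrt{2\Delta}.
\]
Hence $\dist(q,\pi)\le4S+2\Delta\le D_0$ on these sequences. $\square$

\subsection{The search}

Put $w_0=w(D_0)$, $D_1=8\log(16\cdot4^{w_0}/\eta^2)$ and $D_2=2D_0+2D_1$. These are all $\mathcal O(\Delta+\log(2n/\eta))$. A subspace $V$ \emph{passes} if an estimate of $\|\Pi_VR\|^2$ to accuracy $\eta^2/16$ is at least $3\eta^2/16$. Weight at least $\eta^2/4$ guarantees passing, and passing guarantees weight at least $\eta^2/8$.

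Let $L_0$ contain only the empty anchor. For $\ell=1,\dots,n$, do the following.
\begin{enumerate}
\item For each $p\in L_{\ell-1}$, sweep around $p\otimes I$ with radius $D_2+1$. If the subspace is nonzero, draw $\lceil(4/F)\log(n/\delta')\rceil$ candidates from it by Lemma 4.
\item Sweep around each candidate $q$ with radius $D_0$, obtaining $V_q$. Retain $q$ if $V_q$ passes.
\item Let $L_\ell$ be a maximal set of retained candidates with pairwise distances greater than $D_1$.
\end{enumerate}

The lists stay short, by a packing argument as in Ref.~\cite{Bakshi}. For distinct $q,q'\in L_\ell$, Eq.~(\ref{g3}) gives $\|\Pi_{V_q}\Pi_{V_{q'}}\|_{spec}\le\eta^2/16$. The sum of the projectors has the same norm as the block matrix of these products. Therefore
\[
|L_\ell|\,\eta^2/8\le\Bigl\|\sum_{q\in L_\ell}\Pi_{V_q}\Bigr\|_{spec}\le1+|L_\ell|\,\eta^2/16,
\]
and $|L_\ell|\le16/\eta^2$.

Suppose some unit product vector $\Gamma$ within distance $\Delta$ of $\mathcal A$ has $|\langle\Gamma|R\rangle|\ge\eta$, and fix one. We claim that, except with probability $\delta'$, every $L_\ell$ contains an anchor within $D_2$ of $\Gamma_{\le\ell}$. If this holds for $\ell-1$, the extended anchor is within $D_2+1$ of the heavy vector $\Gamma_{\le\ell}$. By Lemmas 3 and 4, some candidate is within $D_0$ of $\Gamma_{\le\ell}$, except with probability $\delta'/n$. It is retained, by Lemma 3. Some member of $L_\ell$ is within $D_1$ of that candidate, and hence within $D_2$ of $\Gamma_{\le\ell}$.

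The search returns $V_q$ for any $q\in L_n$, and returns nothing if $L_n$ is empty. We have shown that it returns a passing subspace, except with probability $\delta'$, whenever such a $\Gamma$ exists.

\subsection{Reconstruction}

We finish with a form of matching pursuit \cite{MZ}. Start from $\hat H=0$, put $R=H-\hat H$, and repeat the following.
\begin{enumerate}
\item Estimate $\operatorname{Re}\langle\hat H|R\rangle$ to accuracy $\eta/4$. If the estimate is below $-3\eta/4$, multiply $\hat H$ by $1-\eta/8$ and begin the next iteration.
\item Otherwise run the search, and stop if it returns nothing. If it returns $V$, estimate $\Pi_VR$ to accuracy $\eta/4$ by a vector $v\in V$ with $\|v\|\le1$, and add $v$ to $\hat H$.
\end{enumerate}
Inductively $\|R\|\le1$ and $\|\hat H\|\le2$. An update in step 1 changes $\|R\|^2$ by at most $-\eta^2/8+\eta^2/16$. An update in step 2 changes it by $-\|\Pi_VR\|^2+\|\Pi_VR-v\|^2\le-\eta^2/16$. There are therefore at most $16/\eta^2$ updates. With $\delta'$ a small multiple of $\delta\eta^2$, both inequalities in Eq.~(\ref{core}) hold on stopping, with the stated probability.

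It remains to supply the estimates for $R$. At every stage $\hat H=\sum_iv_i$, with at most $16/\eta^2$ terms. Each $v_i$ is a $(p^{(i)},w_0)$-vector of bond dimension at most $1/\kappa$, which gives the claimed bond dimension of $\hat H$. Expand $|R\rangle\langle R|$. The term containing $H$ twice is covered by Proposition 1, and the term containing $\hat H$ twice is computed classically. For $(p,w)$-vectors $u,v$ on $j$ sites, the cross terms have the form
\[
\langle u|\tr_{>j}(|H\rangle\langle v_i|)|v\rangle=\langle u\otimes z_i|H\rangle,\quad z_i=(\langle v|\otimes1)|v_i\rangle .
\]
Here $u\otimes z_i$ is a $(p\otimes p^{(i)}_{>j},\,w+w_0)$-vector, so Proposition 1 applies again. The numbers $\langle u|R\rangle$ and $\langle\hat H|R\rangle$ reduce to the same linear estimates.

All cutoffs are $\mathcal O(\Delta+\log(2n/\eta))$, and all accuracies are inverse polynomial in $n$ and $1/\eta$. This proves the cost bound. If $\mathcal A$ is the set of Pauli strings, every anchor used is a Pauli string. Use one common cutoff and accuracy throughout. The echo and response shots are then the same for every estimate, so all batches can be recorded in advance. $\square$

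\section{One round of feedback}

We prove Theorem 3, keeping $\gamma=\epsilon/(2\sqrt s)$. The first batch consists of echo shots with anchor $I$ at time $t=\gamma/2$. Let $P$ be their outcome distribution. A significant $\Gamma$ satisfies
\[
|\langle\Gamma|U\rangle|\ge3\gamma^2/8-|\langle\Gamma|I\rangle| .
\]
Thus either $|\langle\Gamma|U\rangle|\ge\gamma^2/4$, or $\dist(\Gamma,I)\le2\log(8/\gamma^2)$ by Eq.~(\ref{g1}).

Take a net $\mathcal G$ of unit product vectors with precision $\gamma^2/(8n)$ at each site, so that $\log|\mathcal G|=\mathcal O(n\log(n/\gamma))$. In the first case, some $\pi\in\mathcal G$ has $\dist(\pi,\Gamma)\le1$ and $|\langle\pi|U\rangle|^2\ge F_1:=\gamma^4/64$.

Let $Q_\pi$ be the outcome distribution of the same POVM on the vector $\pi$. Informational completeness and Eq.~(\ref{hell}) give $B(Q_\pi,Q_{\pi'})\le e^{-c\dist(\pi,\pi')}$ for an absolute constant $c>0$. Put $m=\lceil8/F_1\rceil$ and $D=c^{-1}\log(4m/F_1)$. For any set $Z\subset\mathcal G$ of at most $m$ points, all at distance greater than $D$ from $\pi$, define the \emph{cell}
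\[
C(\pi,Z)=\{y:Q_\pi(y)>Q_{\pi'}(y)\text{ for all }\pi'\in Z\}.
\]
Its complement has $Q_\pi$-probability at most $me^{-cD}=F_1/4$. If $|\langle\pi|U\rangle|^2\ge F_1$, then Eq.~(\ref{fid}) and Cauchy--Schwarz give $\sqrt{F_1}\le\sqrt{P(C)}+\sqrt{F_1}/2$. Every cell of such a $\pi$ therefore has $P(C)\ge F_1/4$.

By Hoeffding's inequality, $\mathcal O(mF_1^{-2}\log(|\mathcal G|/\delta))$ shots estimate the probabilities of all cells to accuracy $F_1/8$, except with probability $\delta/2$. Call a net point \emph{plausible} if all its cells have empirical frequency at least $F_1/8$. Every $\pi\in\mathcal G$ with $|\langle\pi|U\rangle|^2\ge F_1$ is then plausible. If $m+1$ plausible points had pairwise distances greater than $D$, their cells against one another would be disjoint and have total frequency greater than one. A maximal such family thus has at most $m$ members.

Find one by exhaustive search, replace each member by a nearest anchor, and add $I$ to form a list $L$. A significant $\Gamma$ is within $2\log(1/\gamma)$ of some anchor. By the triangle inequality it is therefore within $D'=\mathcal O(\log(1/\gamma))$ of a member of $L$.

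Now run the reconstruction of appendix E with $\eta=\epsilon^2/(8\sqrt s)$, replacing the search as follows. Sweep around every $p\in L$ with radius $D'$, and return a subspace that passes, if there is one. By Lemma 3, Eq.~(\ref{core}) holds on stopping for every significant $\Gamma$. This is all that the proof of Eq.~(\ref{main}) requires.

Every anchor used, after extension by identities, has the form $p_{\le j}\otimes p'_{>j}$ with $p,p'\in L$. There are at most $(n+1)|L|^2$ of these, and they are known after the first batch. By Proposition 1, the shots do not depend on the vectors being probed. The second batch can therefore consist of polynomially many independent echo and response shots for each of these anchors. $\square$

\end{document}
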